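# DR-submodular Maximization with Mixed and Unknown Signs: Structure and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian, Levy, Krause and Buhmann extended DR-submodularity to the order given by an orthant cone, and reduced this case to the usual one by flipping coordinates. Their reduction needs a single sign vector, which must be known and shared by all terms of the objective. We ask what happens without these assumptions, that is, for a sum of non-negative functions, each DR-submodular with respect to its own sign vector.

The optimal approximation ratio over a box is determined by the access to the sum. If only the sum can be queried, the ratio is exactly $2\sqrt3-3\approx0.464$. A new local-global relation shows that projected gradient ascent on a potential attains this ratio, over any convex set containing the center of the box. Any larger ratio needs exponentially many queries, both for two summands with unknown signs and for a constant number of summands with known signs. If the summands can be queried separately, the classical ratio $1/2$ is attainable without knowing any sign vector. For monotone summands the two optimal ratios are $\sqrt3-1$ and $3/4$. All results also hold for set functions.

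## 1 Introduction

A non-negative DR-submodular function can be maximized over a box within a factor $1/2$, and this is optimal [5, 6, 9, 14]. The standard algorithms for this are double greedy methods. They start from the bottom and the top of the box, so they must be told which two corners these are.

Bian et al. [4] observed that some objectives become DR-submodular only after certain coordinates are flipped. They describe such an objective by a sign vector $\alpha$ and call it $\mathcal K_\alpha$-DR-submodular. In their applications to logistic regression and non-negative PCA, every data point brings its own sign vector, and they assume that all these vectors coincide. The assumption matters because the class is not closed under addition. For example, a sum of pairwise terms around a frustrated cycle is not submodular for any choice of signs, and so it has no bottom or top corner.

We determine what can be guaranteed when the sign vectors differ from term to term and may be unknown. The optimal ratios are as follows.

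| Oracle | General summands | Monotone summands |
|---|---|---|
| the sum only | $2\sqrt3-3\approx0.464$ | $\sqrt3-1\approx0.732$ |
| each summand | $1/2$ | $3/4$ |

Our contributions are:

- **A local-global relation that does not involve the signs.** Shrinking any stationary point of an explicit potential towards the center gives a $(2\sqrt3-3)$-approximation. Even for a single submodular function, the best earlier ratios we know for unconstrained local search and its refinements are $2/5$, $0.41$ and $0.42$ [9, 15, 10].
- **A matching lower bound.** Mixing signs makes the problem strictly harder than classical DR-submodular maximization.
- **A $1/2$-approximation for unknown signs when the summands are accessible.** In particular, a single $\mathcal K_\alpha$-DR-submodular function can be maximized over a box with the optimal ratio without knowing $\alpha$, although identifying $\alpha$ can take exponentially many queries.

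### 1.1 Problem Statement

**Notation.** We scale the box to $\mathcal X=[-1,1]^n$, so that its center is $0$. The symbols $\le$, $\vee$, $\wedge$ and $\odot$ denote the coordinate-wise order, maximum, minimum and product. For $C\subseteq[n]$, the point $(x_C,a)$ agrees with $x$ on $C$ and with $a$ elsewhere. All functions on $\mathcal X$ are continuously differentiable. Throughout,
$$\rho:=2\sqrt3-3 .$$

**Definition 1.** A function $h$ is *DR-submodular* if $x\le y$ implies $\nabla h(x)\ge\nabla h(y)$. For $\alpha\in\{\pm1\}^n$, it is *$\alpha$-DR-submodular* if $x\mapsto h(\alpha\odot x)$ is DR-submodular, and *$\alpha$-monotone* if this map is non-decreasing.

The second notion is the $\mathcal K_\alpha$-DR-submodularity of [4]. It is unchanged when $\alpha$ is replaced by $-\alpha$. We use three standard facts about a DR-submodular function $h$ on a box.

- It is submodular: $h(x)+h(y)\ge h(x\vee y)+h(x\wedge y)$.
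- It stays DR-submodular after composition with an affine map whose matrix is non-negative.
- It is concave along non-negative directions, and hence [4, Lemma 1]
$$2h(x)+\langle\nabla h(x),y-x\rangle\ \ge\ h(x\vee y)+h(x\wedge y).\tag{1}$$

We study the problem
$$\max_{x\in\mathcal P}\ f(x),\qquad f=\sum_{j=1}^m f_j ,\tag{P}$$
where each $f_j:\mathcal X\to\mathbb R_+$ is $\alpha^j$-DR-submodular, and $\mathcal P\subseteq\mathcal X$ is a closed convex set containing $0$. The main case is $\mathcal P=\mathcal X$. Some condition on $\mathcal P$ is necessary, since general convex sets admit no constant ratio even for $m=1$ [18].

Let $x^*$ be an optimal solution, and put
$$\beta:=\frac12\sum_{j=1}^m\big[f_j(\alpha^j)+f_j(-\alpha^j)\big]\ \ge\ 0 .$$
An instance is *monotone* if each $f_j$ is also $\alpha^j$-monotone. In that case $f_j(\alpha^j)\ge f_j(x^*)$ for all $j$, so $\beta\ge f(x^*)/2$.

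A *sum oracle* returns $f(x)$ and $\nabla f(x)$ for any $x\in\mathcal X$. *Summand oracles* return the exact values $f_j(x)$. In the *discrete problem* the domain is $\{\pm1\}^n$, there is no constraint, each $x\mapsto f_j(\alpha^j\odot x)$ is a non-negative submodular set function, and the oracles return values only.

## 2 Motivating Examples

In this section $u=(\mathbf 1+x)/2\in[0,1]^n$.

**Mean-field inference with attraction and repulsion.** Every function of two binary variables is submodular, possibly after one of the variables is flipped. Consider a binary pairwise model with non-negative log-potentials and couplings of either sign. Its mean-field objective is the sum of the multilinear extensions of the log-potentials and the entropies of the coordinates, so it is an instance of (P). This remains true if we add non-negative higher-order log-potentials that are submodular in signs of their own.

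**Diversity with complements.** The softmax extension of a determinantal point process is DR-submodular [4]. Suppose it is non-negative, and add rewards $w_{ik}u_iu_k$ with $w_{ik}\ge0$ for items that should be selected together. Each reward is DR-submodular once $u_k$ is flipped, so the total is of the form (P).

**Clauses and allocations.** A disjunction of literals is monotone and submodular in the signs of its literals. Splitting items between two agents with monotone submodular utilities gives two summands, with sign vectors $\mathbf 1$ and $-\mathbf 1$. Non-negative combinations of such terms are monotone instances of the discrete problem.

The sum oracle is the relevant model when only an aggregate is observed, such as the total response of a population whose members have different preferences.

## 3 Underlying Properties of Sums with Mixed Signs

We first bound a single DR-submodular function along a line through the center. Integrating this bound gives the local-global relation. We then show how partial knowledge of a sign vector can replace full knowledge. The proofs are in Appendix A.

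### 3.1 Properties Along Lines Through the Center

Lines through the center are useful here because the map $y\mapsto sy$ commutes with every flip of coordinates.

**Lemma 1.** *Let $h$ be DR-submodular and let $y,o\in\mathcal X$. Put $b=\frac12[h(\mathbf 1)+h(-\mathbf 1)]$ and $J=h(y\vee o)+h(y\wedge o)$. Then for all $s\in[-1,1]$,*
$$2h(sy)+\langle\nabla h(sy),\,o-sy\rangle\ \ge\ sJ+(1-s)\big(h(o)+b\big).\tag{2}$$
*Moreover,*
$$h(-y)\ \ge\ h(o)+2b-J.\tag{3}$$

Inequality (2) is a differential inequality for $s\mapsto h(sy)$, and (3) is its initial condition. For set functions, (3) is the inequality behind the $1/3$-approximation of Feige, Mirrokni and Vondrák [9].

### 3.2 Relation Between Stationary Points of a Potential and the Global Optimum

Define
$$w(s)=\frac{(1-\rho)^2}{(1-s)^3},\qquad \Phi(y)=\int_{-1}^{\rho}w(s)\,\frac{f(sy)-f(0)}{s}\,ds .$$
Then
$$\nabla\Phi(y)=\int_{-1}^{\rho}w(s)\,\nabla f(sy)\,ds .$$
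The weight $w$ has total mass $\rho$ on $[-1,\rho]$; see (6) below.

**Proposition 1 (Local-global relation).** *For all $y,o\in\mathcal X$,*
$$f(\rho y)+\langle\nabla\Phi(y),\,o-y\rangle\ \ge\ \rho f(o)+(1-\rho)\beta.\tag{4}$$
*In particular, let $y\in\mathcal P$ have non-stationarity $g_{\mathcal P}(y)=\max_{v\in\mathcal P}\langle\nabla\Phi(y),v-y\rangle$. Then $\rho y\in\mathcal P$ and*
$$f(\rho y)\ge\rho f(x^*)+(1-\rho)\beta-g_{\mathcal P}(y).$$

**Proof sketch.** We integrate (2) from $s=-1$, starting with (3). We have no control over $J$, so we stop at the point where its coefficient vanishes, which is $s=\rho$. The resulting inequality is linear in the function and keeps its form under flips. It can therefore be summed over $j$.

### 3.3 A Surrogate for Partially Known Signs

Let $h$ be $\alpha$-DR-submodular. Let $\mathcal C$ be a partition of $[n]$ into blocks, and let $\sigma\in\{\pm1\}^n$. We call $(\mathcal C,\sigma)$ *consistent* if $\alpha\odot\sigma$ is constant on every block. Thus the relative signs are correct within each block and may be wrong across blocks. The partition into singletons is consistent with every $\sigma$. Define
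$$h^a(x)=h(a)+\sum_{C\in\mathcal C}\big[h(x_C,a)-h(a)\big],\qquad \hat h=\tfrac12\big(h^{\sigma}+h^{-\sigma}\big).$$

**Proposition 2.** *If $(\mathcal C,\sigma)$ is consistent, then $\hat h$ is $\sigma$-DR-submodular, and for all $o\in\mathcal X$,*
$$\hat h(o)+\tfrac12\big[h(\sigma)+h(-\sigma)\big]\ \ge\ h(o)+\tfrac12\big[h(\alpha)+h(-\alpha)\big].\tag{5}$$

The right side of (5) is the quantity with which double greedy would compete if it knew $\alpha$. So it suffices to optimize $\hat h$, provided that $\hat h$ agrees with $h$ at the output and at $\pm\sigma$. If it does not, we learn something about $\alpha$.

**Lemma 2.** *Given a consistent pair and a point $x$ with $\hat h(x)\ne h(x)$, one can find a consistent pair with one block fewer, using $O(n)$ value queries to $h$.*

## 4 Algorithms for Sums with Mixed Signs

We give one algorithm for each oracle. Neither receives a sign vector. The proofs are in Appendix B.

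### 4.1 An Algorithm Based on the Potential

Let $D\ge\max_{x\in\mathcal P}\|x\|$. Suppose that at any point we can obtain a conditionally unbiased estimate of $\nabla f$ with second moment at most $G^2$. Exact gradients are a special case.

> **Algorithm 1: Centered gradient ascent**
>
> 1. Set $y^{(0)}=0$ and $\eta=D/(G\sqrt K)$.
> 2. For $k=0,\dots,K-1$:
>    - draw $s_k\in[-1,\rho]$ with density $w/\rho$;
>    - obtain an estimate $g^{(k)}$ of $\nabla f(s_ky^{(k)})$;
>    - let $y^{(k+1)}$ be the Euclidean projection of $y^{(k)}+\eta g^{(k)}$ onto $\mathcal P$.
> 3. Output $z=\rho y^{(k)}$ for a uniformly random $k\in\{0,\dots,K-1\}$.

**Theorem 1.** *The output of Algorithm 1 lies in $\mathcal P$ and satisfies*
$$\mathbb E f(z)\ \ge\ \rho f(x^*)+(1-\rho)\beta-\frac{\rho DG}{\sqrt K}.$$

The ratio is $2\sqrt3-3$ in general, and $(1+\rho)/2=\sqrt3-1$ on monotone instances. By Proposition 1, any other method that finds approximately stationary points of $\Phi$ gives the same ratios.

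### 4.2 A Double Greedy Variant That Learns Signs on Demand

Now let $\mathcal P=\mathcal X$, and assume summand oracles. Let $M$ satisfy $\sum_j\sup_x|\partial_if_j(x)|\le M$ for all $i$. If the signs are known, double greedy can be run on all summands at once. The next lemma combines the treatment of literals in [6] with the balancing rule of [14].

**Lemma 3.** *Let $h=\sum_jh_j$, where $h_j$ is $\sigma^j$-DR-submodular for a known $\sigma^j$ and may take negative values. Suppose that $\sum_j\sup_x|\partial_ih_j(x)|\le M$ for all $i$. For any integer $K\ge1$, using $O(nK)$ value queries to each $h_j$, one can deterministically find $z\in\mathcal X$ such that for all $o\in\mathcal X$,*
$$2h(z)\ \ge\ h(o)+\frac12\sum_j\big[h_j(\sigma^j)+h_j(-\sigma^j)\big]-\frac{3nM}{K}.$$

> **Algorithm 2: Double greedy with merging**
>
> 1. For each $j$, let $\mathcal C^j$ be the partition into singletons, and let $\sigma^j=\mathbf 1$.
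> 2. Let $\hat f_j$ be the surrogate of $f_j$ for $(\mathcal C^j,\sigma^j)$. Apply Lemma 3 to $\sum_j\hat f_j$ to obtain $z$.
> 3. If $\hat f_j(x)\ne f_j(x)$ for some $j$ and some $x\in\{z,\sigma^j,-\sigma^j\}$, update $(\mathcal C^j,\sigma^j)$ by Lemma 2 and return to Step 2.
> 4. Output $z$.

**Theorem 2.** *Algorithm 2 stops after $O(m^2n^3K)$ value queries, and its output satisfies*
$$f(z)\ \ge\ \frac12f(x^*)+\frac12\beta-\frac{3nM}{2K}.$$

The ratio is $1/2$ in general and $3/4$ on monotone instances. Both theorems carry over to set functions.

**Corollary 1.** *For the discrete problem there are randomized algorithms with the following expected ratios.*

1. *With $O(n^3/\varepsilon^2)$ queries to the sum: $\rho-\varepsilon$, and $\sqrt3-1-\varepsilon$ on monotone instances.*
2. *With $\mathrm{poly}(n,m,1/\varepsilon)$ queries to the summands: $1/2-\varepsilon$, and $3/4-\varepsilon$ on monotone instances.*

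**Remarks on the two algorithms.** The ratios for summand oracles are optimal even when the signs are known. For $1/2$ this holds already with $m=1$ [9, 14]. For $3/4$ it follows from the hardness of submodular welfare with two agents [13, 18].

Algorithm 2 may stop without identifying the signs, and this is unavoidable. The set function that equals $0$ at $-\alpha$ and $1$ elsewhere is submodular with respect to $\alpha$. Finding $\pm\alpha$ from its values takes $\Omega(2^n)$ queries. The same example shows that *minimization* becomes intractable when the signs are unknown.

## 5 Hardness Results

We now show that the ratios of Algorithm 1 are optimal for the sum oracle.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for arbitrarily large $n$, with $\mathcal P=\mathcal X$. No randomized algorithm making at most $e^{cn}$ queries to the sum oracle guarantees an expected ratio of $2\sqrt3-3+\varepsilon$. This is true in each of the following cases:*

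*(a) there are only two summands, and the sign vectors are not given;*

*(b) there are $O(\log(1/\varepsilon))$ summands, and all sign vectors are given.*

*For monotone instances the same holds with ratio $\sqrt3-1+\varepsilon$ and twice as many summands. All these statements also hold for the discrete problem.*

The hard instances have partial derivatives of size $O_\varepsilon(1/n)$, so $DG=O_\varepsilon(1)$ on them. The lower bound therefore does not come from large gradients.

**Proof sketch.** Consider case (a). Let $p$ be the mean of all coordinates of $u=(\mathbf 1+x)/2$, and let $q,q'$ be its means over two small hidden sets. Put $\mu=1/\sqrt3$. We write
$$(2\mu-1)+2(1-\mu)p-\mu p^2+\mu(p-q)(p-q')$$
as a sum of two non-negative functions that are DR-submodular for different signs. The value is $1$ at $p=1$, $q=q'=0$. An algorithm only finds points with $q\approx q'\approx p$, where the value is at most about $\rho$. A small perturbation removes the last term near these points, so the oracle reveals nothing there. Each summand alone would reveal the hidden sets through its gradient, but these contributions cancel in the sum. The full proof is in Appendix C.

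## 6 Related Work

**Submodularity up to flips.** Orthant cones were brought into DR-submodular maximization by Bian et al. [4]. For explicitly given functions, recognizing submodularity after switching variables or permuting labels was studied by Crama [8] and Schlesinger [17]. We are not aware of earlier optimal ratios in the oracle model for unknown signs, or for sums with mixed signs that are accessible only as a whole.

**Unconstrained maximization.** Feige, Mirrokni and Vondrák [9] obtained $2/5$ by local search on a smoothed objective, and proved that $1/2$ cannot be exceeded. Alimonti [3] had used non-oblivious local search for conjunctions of two literals. Oveis Gharan and Vondrák [15] reached $0.41$ by simulated annealing, with an analysis that also uses a differential inequality in the noise level. Feldman, Naor and Schwartz [10] improved this to $0.42$. These works are the closest predecessors of Proposition 1. Double greedy is due to Buchbinder et al. [6], and its optimal continuous versions appear in [5, 14].

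**Potentials and constrained maximization.** Potentials that integrate the objective along a ray were used for monotone functions by Filmus and Ward [11] and by Zhang et al. [19]. Inequality (4) is an upper-linearization in the sense of Pedramfar and Aggarwal [16], and the step from (4) to Theorem 1 is the standard one [16, 20].

For a known common sign vector and down-closed constraints, Aggarwal and Lu [2] obtain $4/9$, and $1/2$ when the center is feasible. Aggarwal and Du [1] improve $4/9$ to $2\sqrt3-3$, and Chen et al. [7] characterize the optimal ratio. The constant of [1] equals ours, but we know of no reduction between the two problems. The constructions of [1, 2] use chains that start at the bottom and top corners, which do not exist for (P).

**Oracle lower bounds.** The hidden sets and the smoothing in Theorem 3 follow the symmetry-gap method [9, 18]. As in Chen et al. [7], the hidden sets are concealed by a first-order cancellation, with no symmetry of the instance required. Our addition is an instance in which the cancellation takes place between summands with different signs, and whose gap matches Proposition 1.

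## 7 Conclusion

We determined the approximability of sums of DR-submodular functions with mixed sign vectors. Not knowing the signs does not change the optimal worst-case ratio. Losing access to the individual summands lowers it from $1/2$ to $2\sqrt3-3$, and from $3/4$ to $\sqrt3-1$ in the monotone case. We leave open the optimal ratio for a sum oracle with a fixed number of known sign vectors, and the case of continuous summands that are submodular without diminishing returns.

# Appendix

## A Proofs for Properties

### A.1 Proof of Lemma 1

The vectors
$$v^1=\mathbf 1+y\wedge o,\qquad v^2=y-y\wedge o,\qquad v^3=o-y\wedge o,\qquad v^4=\mathbf 1-y\vee o$$
are non-negative. They satisfy $v^1+v^2=\mathbf 1+y$ and $v^3+v^4=\mathbf 1-y$. Hence
$$H(\xi)=h\Big(-\mathbf 1+\sum_{\ell=1}^4\xi_\ell v^\ell\Big)$$
is well defined and DR-submodular on $[0,1]^4$. With $t=(1+s)/2$ we have
$$H(t,t,1-t,1-t)=h(sy),\qquad H(1,0,1,0)=h(o),$$
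$$H(1,1,1,0)=h(y\vee o),\qquad H(1,0,0,0)=h(y\wedge o),$$
and $H(0,0,0,0)+H(1,1,1,1)=2b$.

Apply (1) to $H$ at the points $(t,t,1-t,1-t)$ and $(1,0,1,0)$. By the chain rule,
$$2h(sy)+\langle\nabla h(sy),o-sy\rangle\ \ge\ H(1,t,1,1-t)+H(t,0,1-t,0).$$

For any DR-submodular $U$ on $[0,1]^2$, submodularity and then concavity in each coordinate give
$$\begin{aligned}U(t,1-t)&\ge U(t,0)+U(1,1-t)-U(1,0)\\&\ge(1-t)\big[U(0,0)+U(1,1)\big]+(2t-1)\,U(1,0).\end{aligned}$$
Taking $U=H(1,\cdot,1,\cdot)$ and $U=H(\cdot,0,\cdot,0)$ yields
$$H(1,t,1,1-t)\ge(1-t)\big[h(o)+h(\mathbf 1)\big]+s\,h(y\vee o),$$
$$H(t,0,1-t,0)\ge(1-t)\big[h(-\mathbf 1)+h(o)\big]+s\,h(y\wedge o).$$
Since $2(1-t)=1-s$, adding these proves (2).

For (3), add the two submodular inequalities
$$H(0,0,1,1)+H(1,1,1,0)\ge H(0,0,1,0)+H(1,1,1,1),$$
$$H(0,0,1,0)+H(1,0,0,0)\ge H(1,0,1,0)+H(0,0,0,0),$$
and use $H(0,0,1,1)=h(-y)$. ∎

### A.2 Proof of Proposition 1

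Put $\theta=(1-\rho)/2=2-\sqrt3$, so that $\theta^2=4\theta-1$. Integration over $[-1,\rho]$ gives
$$\int w=\frac{1-\theta^2}{2}=\rho,\qquad\int(1-s)\,w=2\theta-2\theta^2=\rho-\theta^2,\qquad\int s\,w=\theta^2.\tag{6}$$

Let $h$ be DR-submodular, and let $F(s)=h(sy)$. The left side of (2) equals
$$2F(s)+(1-s)F'(s)+\langle\nabla h(sy),o-y\rangle .$$
Also,
$$w(s)\big[2F(s)+(1-s)F'(s)\big]=\frac{d}{ds}\left[\frac{(1-\rho)^2}{(1-s)^2}F(s)\right].$$
Multiply (2) by $w(s)$ and integrate over $[-1,\rho]$. By (6),
$$h(\rho y)-\theta^2h(-y)+\int w(s)\langle\nabla h(sy),o-y\rangle\,ds\ \ge\ \theta^2J+(\rho-\theta^2)\big(h(o)+b\big).$$
Now add $\theta^2$ times (3). The terms $J$ and $h(-y)$ cancel. Since $\rho+\theta^2=1-\rho$, we obtain
$$h(\rho y)+\int w(s)\langle\nabla h(sy),o-y\rangle\,ds\ \ge\ \rho\,h(o)+(1-\rho)\,b.\tag{7}$$

Apply (7) to $h(x)=f_j(\alpha^j\odot x)$, at the points $\alpha^j\odot y$ and $\alpha^j\odot o$. This gives (7) for $f_j$ at $y$ and $o$, with $b=\frac12[f_j(\alpha^j)+f_j(-\alpha^j)]$. Summing over $j$ proves (4).

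For the last assertion, take $o=x^*$. The point $\rho y$ is a convex combination of $0$ and $y$, so it lies in $\mathcal P$. ∎

### A.3 Proof of Proposition 2

After the substitution $x\mapsto\alpha\odot x$, we may assume that $\alpha=\mathbf 1$. Then $\sigma$ is constant on each block.

The function $x\mapsto h(x_C,a)$ depends only on $x_C$, and it is both $\mathbf 1$-DR-submodular and $(-\mathbf 1)$-DR-submodular. It is therefore $\sigma$-DR-submodular, and so is $\hat h$.

Fix $a\in\{\sigma,-\sigma\}$, and consider the blocks $C$ on which $a=-1$. The points $(o_C,a)$ lie above $a$ and differ from $a$ on disjoint sets of coordinates. Their join is $a\vee o$. Repeated use of submodularity gives
$$h(a\vee o)-h(a)\le\sum_{C:\,a_C=-\mathbf 1}\big[h(o_C,a)-h(a)\big].$$
For the other blocks, the points $(o_C,a)$ lie below $a$ and their meet is $a\wedge o$. In the same way,
$$h(a\wedge o)-h(a)\le\sum_{C:\,a_C=\mathbf 1}\big[h(o_C,a)-h(a)\big].$$
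Adding the two bounds,
$$h(a\vee o)+h(a\wedge o)\le h(a)+h^a(o).\tag{8}$$

Since $\sigma\vee(-\sigma)=\mathbf 1$ and $\sigma\wedge(-\sigma)=-\mathbf 1$, submodularity also gives
$$h(\sigma\vee o)+h((-\sigma)\vee o)\ge h(\mathbf 1)+h(o),$$
$$h(\sigma\wedge o)+h((-\sigma)\wedge o)\ge h(o)+h(-\mathbf 1).$$
Summing (8) over $a=\pm\sigma$ and using these two inequalities, we get
$$2h(o)+h(\mathbf 1)+h(-\mathbf 1)\le h(\sigma)+h(-\sigma)+2\hat h(o),$$
which is (5). ∎

### A.4 Proof of Lemma 2

For some $a\in\{\sigma,-\sigma\}$ we have $h^a(x)\ne h(x)$. Define $\psi(S)=h(x_S,a)$, and write $\psi(i\mid S)=\psi(S\cup\{i\})-\psi(S)$.

Fix an order of the coordinates. Let $S_i$ be the set of predecessors of $i$, and let $S_i'$ be the set of those in the block of $i$. By telescoping,
$$h(x)-h(a)=\sum_i\psi(i\mid S_i),\qquad h^a(x)-h(a)=\sum_i\psi(i\mid S_i').$$
So we can find $i$ with $\psi(i\mid S_i)\ne\psi(i\mid S_i')$. Insert the elements of $S_i\setminus S_i'$ into $S_i'$ one at a time. This finds a set $S$ and a coordinate $k$ outside the block of $i$ such that $i,k\notin S$ and
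$$\Delta:=\psi(i\mid S\cup\{k\})-\psi(i\mid S)\ne0 .$$
All this takes $O(n)$ queries.

The number $\Delta$ is a mixed second difference of $h$, with steps $x_i-a_i$ and $x_k-a_k$. Both steps are non-zero because $\Delta\ne0$. Since $h$ is $\alpha$-DR-submodular,
$$\alpha_i\alpha_k\,(x_i-a_i)(x_k-a_k)\,\Delta<0 .$$
This determines $\alpha_i\alpha_k$. If $\sigma_i\sigma_k\ne\alpha_i\alpha_k$, negate $\sigma$ on the block of $k$. Then merge the blocks of $i$ and $k$. The new pair is consistent. ∎

## B Proofs for Algorithms

### B.1 Proof of Theorem 1

The projection is non-expansive, so
$$\|y^{(k+1)}-x^*\|^2\le\|y^{(k)}-x^*\|^2-2\eta\langle g^{(k)},x^*-y^{(k)}\rangle+\eta^2\|g^{(k)}\|^2 .$$
Summing over $k$ and taking expectations,
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\langle g^{(k)},x^*-y^{(k)}\rangle\le\frac{D^2}{2\eta K}+\frac{\eta G^2}{2}=\frac{DG}{\sqrt K}.$$
By construction, $\mathbb E[g^{(k)}\mid y^{(k)}]=\nabla\Phi(y^{(k)})/\rho$. The theorem follows by averaging (4) over $y=y^{(k)}$, with $o=x^*$. ∎

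### B.2 Proof of Lemma 3

We fix $z_1,\dots,z_n$ in this order. For $0\le i\le n$, let
$$b_i=\frac12\sum_j\big[h_j(z_{\le i},\sigma^j_{>i})+h_j(z_{\le i},-\sigma^j_{>i})\big].$$
Then $b_0$ is the corner term in the lemma, and $b_n=h(z)$.

Consider step $i$. Put $\tau^j=\sigma^j_i\sigma^j$, so that $h_j$ is $\tau^j$-DR-submodular and $\tau^j_i=1$. For $t\in[-1,1]$, define
$$A(t)=\sum_jh_j(z_{<i},t,-\tau^j_{>i}),\qquad B(t)=\sum_jh_j(z_{<i},t,\tau^j_{>i}),\qquad\varphi(t)=h(z_{<i},t,o_{>i}).$$
The functions $A$ and $B$ are concave and $M$-Lipschitz, and they do not depend on $o$. The DR property of each summand gives $B'\le\varphi'\le A'$. Let
$$\Gamma(t)=\tfrac12\big[A(t)-A(-1)+B(t)-B(1)\big],$$
$$\Lambda(t,t')=\begin{cases}A(t')-A(t),&t'\ge t,\\ B(t')-B(t),&t'<t.\end{cases}$$
Then $b_i-b_{i-1}=\Gamma(z_i)$, and $\varphi(t')-\varphi(t)\le\Lambda(t,t')$.

**Claim 1.** *There is $t^*\in[-1,1]$ with $\Lambda(t^*,t')\le\Gamma(t^*)$ for all $t'\in[-1,1]$.*

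*Proof.* If $A'(-1)\le0$, then $A$ and $B$ are both non-increasing, and $t^*=-1$ gives $\Lambda\le0\le\Gamma$. If $B'(1)\ge0$, both are non-decreasing, and $t^*=1$ works in the same way.

Otherwise $(1-t)A'(t)+(1+t)B'(t)$ is positive at $-1$ and negative at $1$, so it has a root $t^*\in(-1,1)$. Put
$$\kappa=(1-t^*)A'(t^*)=-(1+t^*)B'(t^*).$$
Since $A'\ge B'$, we have $\kappa\ge0$. Concavity gives $\Lambda(t^*,t')\le\kappa$ for all $t'$, and also
$$\Gamma(t^*)\ge\tfrac12\big[(1+t^*)A'(t^*)-(1-t^*)B'(t^*)\big]=\frac\kappa2\left(\frac{1+t^*}{1-t^*}+\frac{1-t^*}{1+t^*}\right)\ge\kappa .\qquad\square$$

The algorithm evaluates $A$ and $B$ on the grid of spacing $2/K$ in $[-1,1]$. It takes for $z_i$ a grid point $t$ that minimizes the maximum of $\Lambda(t,t')-\Gamma(t)$ over grid points $t'$.

This expression is $2M$-Lipschitz in $t$ and $M$-Lipschitz in $t'$, and every point of $[-1,1]$ is within $1/K$ of the grid. By Claim 1, $\Lambda(z_i,t')-\Gamma(z_i)\le3M/K$ for all $t'\in[-1,1]$. Taking $t'=o_i$ gives
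$$h(z_{<i},o_{\ge i})-h(z_{\le i},o_{>i})\le b_i-b_{i-1}+3M/K .$$
Summing over $i$ yields $h(o)-h(z)\le h(z)-b_0+3nM/K$. ∎

### B.3 Proof of Theorem 2

By Lemma 2, all pairs stay consistent, and Step 2 is executed at most $m(n-1)+1$ times. One value of a surrogate costs $O(n)$ queries, so one execution costs $O(mn^2K)$ queries.

Each partial derivative of $\hat f_j$ is an average of two values of the same partial derivative of $f_j$. Together with Proposition 2, this shows that Lemma 3 applies to the surrogates, with the same $M$.

At termination, $\hat f_j$ agrees with $f_j$ at $z$ and at $\pm\sigma^j$, for every $j$. Lemma 3 and then (5) give
$$2f(z)\ \ge\ \sum_j\Big(\hat f_j(x^*)+\tfrac12\big[f_j(\sigma^j)+f_j(-\sigma^j)\big]\Big)-\frac{3nM}K\ \ge\ f(x^*)+\beta-\frac{3nM}K .$$
∎

### B.4 Proof of Corollary 1

Let $\mathrm{OPT}$ be the maximum of $f$ on $\{\pm1\}^n$.

**Sum oracle.** The multilinear extensions of the $f_j$ form an instance of (P) with the same optimum and the same $\beta$. To estimate the gradient at $x$, draw a vertex with independent coordinates and mean $x$. For each $i$, take half the difference of the two values obtained by setting coordinate $i$ to $1$ and to $-1$. This estimate is unbiased, costs $n+1$ queries, and has norm at most $\sqrt n\,\mathrm{OPT}/2$.

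The step size requires an estimate of $\mathrm{OPT}$. At a uniformly random vertex, a non-negative submodular function has expected value at least a quarter of its maximum [9]. Applying this to each $f_j$ shows that $f$ has mean at least $\mathrm{OPT}/4$. So a uniform vertex has value at least $\mathrm{OPT}/8$ with probability at least $1/7$.

Let $v$ be the largest value of $O(\log(1/\varepsilon))$ uniform vertices. With probability at least $1-\varepsilon$, we have $v\in[\mathrm{OPT}/8,\mathrm{OPT}]$. If $v=0$, output any vertex. Otherwise run Algorithm 1 with $D=\sqrt n$, $G=4\sqrt n\,v$ and $K=\lceil n^2/\varepsilon^2\rceil$, and round the coordinates of the output independently. By Theorem 1, the expected value is at least $\rho\,\mathrm{OPT}+(1-\rho)\beta-O(\varepsilon)\mathrm{OPT}$.

**Summand oracles.** The proofs of Proposition 2 and Lemma 2 apply on $\{\pm1\}^n$, with "submodular" in place of "DR-submodular". In Lemma 3, extend $A$, $B$ and $\varphi$ linearly to $[-1,1]$. Compute $t^*$ of Claim 1 exactly, and draw $z_i\in\{\pm1\}$ with mean $t^*$. By linearity, the conclusion of Lemma 3 holds in expectation, with no error term.

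The sum of the surrogates is at most $m(n+1)\mathrm{OPT}$ in absolute value. In each execution of Step 2, repeat the randomized procedure $\mathrm{poly}(n,m,1/\varepsilon)$ times, and keep the point with the largest surrogate value. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ every execution keeps a point whose surrogate value is at least the expectation of a single run minus $\varepsilon\,\mathrm{OPT}$. On this event, the proof of Theorem 2 gives $f(z)\ge\frac12(\mathrm{OPT}+\beta)-\varepsilon\,\mathrm{OPT}$.

In both cases, rescaling $\varepsilon$ completes the proof. ∎

## C Proof of Theorem 3

Let $\delta=2^{-r}\le1/8$ and $\gamma=\delta^3/9$, and let $N$ be a large multiple of $1/\delta$. We work in the variables $u=(\mathbf 1+x)/2\in[0,1]^n$. Put
$$\mu=1/\sqrt3,\qquad\lambda=1-\mu,\qquad\nu=2\mu-1 .$$
These numbers are positive, and they satisfy $\lambda+\nu=\mu$, $\ 2\lambda+\nu=1$ and $\lambda>\mu/2$.

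### C.1 A Cutoff Function

**Claim 2.** *There are $\eta>0$ and a smooth function $E:\mathbb R^2\to\mathbb R$, both depending only on $\gamma$, such that:*

- *$E(d_1,d_2)=d_1d_2$ whenever $|d_1|,|d_2|<\eta$;*
- *$E$, $\partial_1E$, $\partial_2E$, $\partial_{11}E$ and $\partial_{22}E$ are at most $\gamma$ in absolute value;*
- *$-\gamma\le\partial_{12}E\le1+\gamma$.*

*Proof.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For $L\ge1$, set $\chi(d)=\zeta(L^{-1}\ln\|d\|)$, with $\chi(0)=1$, and let $E(d)=\chi(d)\,d_1d_2$.

The first derivatives of $\chi$ are $O(1/(L\|d\|))$, and its second derivatives are $O(1/(L\|d\|^2))$. By the product rule, uniformly in $d$,
$$\partial_{12}E=\chi+O(1/L),\qquad\partial_{11}E=O(1/L),\qquad\partial_{22}E=O(1/L).$$
Since $E$ vanishes for $\|d\|\ge e^{-L}$, both $E$ and $\nabla E$ are $O(e^{-L})$. Take $L$ large enough, and let $\eta=e^{-2L}/2$. $\square$

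### C.2 The Gadget

Take sets $T\subseteq V\subseteq[n]$ and $T'\subseteq V'\subseteq[n]$ with $|V|=|V'|=N$, $\ |T|=|T'|=\delta N$ and $T\cap T'=\emptyset$. Let $p,p',q,q'$ be the means of $u$ over $V,V',T,T'$, respectively. Say that a sign vector *separates* $T$ from $T'$ if it is constant on each of the two sets, with opposite values. Define
$$g^+=\lambda\big[p(1-q')+p'(1-q)\big]+\nu\big[q(1-p')+q'(1-p)\big],$$
$$g^-=\lambda qq'+\nu(1-q)(1-q').$$
Both functions are non-negative. Expanding them gives
$$g^++g^-=R(p,p')+\mu(p-q)(p'-q'),\qquad R(p,p'):=\nu+\lambda(p+p')-\mu pp'.\tag{9}$$

Let $W(s)=1+5s-s^2$. On $[0,2]$ we have $1\le W\le7$, $\ W'\ge1$ and $W''=-2$. Writing $E$ for $E(p-q,p'-q')$, put
$$e_1=\tfrac12\big[\delta W(p+p')-\mu E\big],\qquad e_2=\tfrac12\big[\delta W(2-p-p')-\mu E\big].$$
Both are non-negative, since $\gamma\le\delta$. The gadget is
$$g=g^++g^-+e_1+e_2 .$$
It satisfies $0\le g\le3\mu+7\delta+\gamma\le3$.

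**Claim 3.** *The function $g^++e_1+e_2$ is DR-submodular. The function $g^-$ is $\alpha$-DR-submodular for every $\alpha$ that separates $T$ from $T'$.*

*Proof.* Regard $g^+-\mu E$ as a function of four independent variables $p,p',q,q'$. Its Hessian entries are:

- $-\mu\,\partial_{12}E$ for the pairs $(p,p')$ and $(q,q')$;
- $-\mu(1-\partial_{12}E)$ for the pairs $(p,q')$ and $(p',q)$;
- $\pm\mu\,\partial_{11}E$ or $\pm\mu\,\partial_{22}E$ in all other positions.

By Claim 2, every entry is at most $\gamma$.

The coefficients of a coordinate $u_i$ in $p,p',q,q'$ are non-negative and sum to at most $3/(\delta N)$. So for $i,k\in V\cup V'$, the second derivative of $g^+-\mu E$ in $u_i$ and $u_k$ is at most $9\gamma/(\delta N)^2=\delta/N^2$. The two terms containing $W$ together contribute at most $-2\delta/N^2$ to this derivative. No other coordinate occurs in the function. Hence all Hessian entries of $g^++e_1+e_2$ are non-positive.

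Flipping the coordinates in $T'$ replaces $q'$ by $1-q'$. This turns $g^-$ into $\lambda q(1-q')+\nu(1-q)q'$, whose Hessian entries are non-positive. $\square$

**Claim 4.** *Let $\alpha$ separate $T$ from $T'$. Then $1+g$ is a sum of four non-negative functions that are DR-submodular and monotone with respect to $\mathbf 1$, $-\mathbf 1$, $\alpha$ and $-\alpha$, respectively.*

*Proof.* We may assume that $\alpha=1$ on $T$. Using $1+\nu=2\mu$ and (9), one checks that $1+g=g_1+g_2+g_3+g_4$, where
$$\begin{aligned}g_1&=\tfrac\mu2\big[(p+q'-pq')+(p'+q-p'q)\big]+\big(\lambda-\tfrac\mu2\big)(p+p')+e_1,\\ g_2&=\tfrac\mu2\big[2-pq'-p'q\big]+e_2,\\ g_3&=\tfrac\mu2\big[1-(1-q)q'\big],\\ g_4&=\tfrac\mu2\big[1-q(1-q')\big].\end{aligned}$$
All four functions are non-negative.

The Hessians of $g_1$ and $g_2$ both equal half the Hessian of $g^++e_1+e_2$. So they are DR-submodular by Claim 3. For $i\in V\cup V'$,
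$$\frac{\partial e_1}{\partial u_i}\ge\frac12\left(\frac\delta N-\frac{3\gamma}{\delta N}\right)\ge0,$$
and in the same way $\partial e_2/\partial u_i\le0$. Hence $g_1$ is non-decreasing and $g_2$ is non-increasing.

Flipping $T'$ in $g_3$, or $T$ in $g_4$, gives $\frac\mu2[1-(1-q)(1-q')]$. This function is non-decreasing and DR-submodular. $\square$

### C.3 The Instances

**Case (a).** Let $n=N$ and $V=V'=[n]$. Let $(T,T')$ be a uniformly random pair of disjoint sets of size $\delta N$, and let $f=g$. By Claim 3, $f$ is an instance of (P) with two summands. By Claim 4, $1+f$ is a monotone instance with four summands.

**Case (b).** Let $n=N/\delta$. Split $[n]$ into $1/\delta=2^r$ fixed parts $V_\ell$ of size $N$, indexed by $\ell\in\{\pm1\}^r$. In each part choose a uniformly random subset $T_\ell$ of size $\delta N$. Let $f$ be the average, over all pairs $\ell\ne\ell'$, of the gadget on $(V_\ell,V_{\ell'},T_\ell,T_{\ell'})$.

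For $j\in[r]$, let $\alpha^j$ take the value $\ell_j$ on $V_\ell$. These vectors do not depend on the random sets, and any two of the sets $T_\ell$ are separated by some $\alpha^j$. Collect the terms that have the same sign vector. By Claim 3, $f$ is an instance of (P) with the $r+1$ sign vectors $\mathbf 1,\alpha^1,\dots,\alpha^r$. By Claim 4, $1+f$ is a monotone instance with these vectors and their negatives.

**The optimum.** In either case, let $u=0$ on the random sets and $u=1$ elsewhere. This point is a vertex. Every gadget has $q=q'=0$ and $p,p'\ge1-2\delta$ there, so
$$\max f\ \ge\ \nu+2\lambda(1-2\delta)\ \ge\ 1-2\delta.\tag{10}$$

**The reference function.** Let $f_0$ be obtained from $f$ by replacing each gadget with
$$R(p,p')+\tfrac\delta2\big[W(p+p')+W(2-p-p')\big].$$
It does not depend on the random sets.

Let $\bar p$ be the mean of all coordinates of $u$. The average of $p+p'$ over the gadgets is $2\bar p$. In case (a), $pp'=\bar p^2$. In case (b), write $k=1/\delta$ and let $p_\ell$ be the mean over $V_\ell$. The average of $pp'$ is then
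$$\frac{k^2\bar p^2-\sum_\ell p_\ell^2}{k(k-1)}\ \ge\ \bar p^2-\frac{\bar p(1-\bar p)}{k-1}\ \ge\ \bar p^2-\delta .$$
So in both cases, at every point of the box,
$$f_0\ \le\ \nu+2\lambda\bar p-\mu\bar p^2+8\delta\ \le\ \nu+\frac{\lambda^2}{\mu}+8\delta\ =\ 3\mu+\frac1\mu-3+8\delta\ =\ \rho+8\delta.\tag{11}$$

### C.4 Indistinguishability

Call a point *typical* if $|p-q|<\eta$ and $|p'-q'|<\eta$ in every gadget. By (9) and Claim 2, $f=f_0$ in a neighborhood of a typical point. In particular, their values and gradients agree there.

There are at most $1/\delta$ random sets, and each is uniformly distributed among the subsets of size $\delta N$ of its part. Hoeffding's inequality for sampling without replacement [12] bounds the probability that one of their means deviates by $\eta$ or more by $2e^{-2\eta^2\delta N}$. So a fixed point fails to be typical with probability at most $(2/\delta)\,e^{-2\eta^2\delta N}$.

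Consider an algorithm that makes at most $Q=e^{cn}$ queries, where $c=\eta^2\delta^2$. In both cases $Q\le e^{\eta^2\delta N}$. Fix its random bits, and run it with the answers of $f_0$. Its queries and its output form a list of at most $Q+1$ points, which does not depend on the random sets. This remains true in case (b) when the sign vectors are given.

With probability at least $1-(2/\delta)(Q+1)e^{-2\eta^2\delta N}=1-o(1)$, all points on the list are typical. On this event, induction over the queries shows that the run on $f$ is identical to the run on $f_0$. By (11), its output then has value at most $\rho+8\delta$.

Since $f\le3$, the expected value of the output is at most $\rho+9\delta$ for large $N$. Here the expectation is over both the random sets and the random bits. Hence some fixed choice of the sets satisfies the same bound. By (10), the expected ratio on this instance is at most
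$$\frac{\rho+9\delta}{1-2\delta}.$$
The same argument, applied to $1+f$ and $1+f_0$, bounds the ratio on a monotone instance by
$$\frac{1+\rho+9\delta}{2-2\delta}.$$
For a suitable $\delta=\Theta(\varepsilon)$, these bounds are smaller than $2\sqrt3-3+\varepsilon$ and $\sqrt3-1+\varepsilon$, respectively. This choice gives $r=O(\log(1/\varepsilon))$.

Finally, restricting the summands to the vertices gives instances of the discrete problem, and the point used in (10) is a vertex. The same proof therefore applies to the discrete problem. ∎
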